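\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,float,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\floatstyle{boxed}
\newfloat{Protocol}{ht}{pro}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\textup{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\bx}[1]{\|#1\|_{\square}}
\newcommand{\inner}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}

\title{Communication Lower Bounds for Estimation from Replicated Data
via a Box-Norm Data Processing Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether distributed statistical estimation becomes cheaper when every
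sample is stored on several machines. Suppose that $N$ samples from a
$d$-dimensional Gaussian with unknown mean are each stored on $r$ out of $m$
machines, and are spread evenly over the possible sets of holders. We prove that
a blackboard protocol with any number of rounds needs $\Omega(dm/r^2)$ bits to
attain the minimax error, while $O(dm/r)$ bits suffice. For constant $r$ we
determine the whole tradeoff between error and communication up to constant
factors, and it is the same as without replication. If the placement is
arbitrary and only the loads are even, we prove a lower bound of
$\Omega(dm^{1/r}/r)$.

Shared samples destroy the cut-paste property on which the known lower bounds
rest. Our main tool is a data processing inequality that holds for every pattern
of sharing. It is the Donsker--Varadhan inequality with the expectation replaced
by a box norm of side $t$ and the information cost divided by $t$.
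\end{abstract}

\section{Introduction}

The communication cost of estimating a Gaussian mean from distributed data is
well understood. If $m$ machines hold $n$ samples each from
$\cN(\theta,\sigma^2I_d)$, then $\Theta(dm)$ bits are necessary and sufficient to
match the centralized error up to a constant factor. Following
\cite{ZDJW13,GMN14}, this was proved by Braverman, Garg, Ma, Nguyen and Woodruff
\cite{BGMNW16} from their distributed data processing inequality. Other proofs
and many extensions have appeared since \cite{HOW18,BHO20,ACST20,BO21}.

All of these works assume that no two machines hold the same sample. Storage
systems, however, usually keep two or three copies of each record on different
machines. This paper asks whether the copies can be used to save communication.
There are $N$ independent samples, and each is stored on $r$ of the $m$ machines,
so that a machine holds $n=rN/m$ samples on average. Everyone knows where each
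sample is stored.

There are reasons to expect savings. Replication reduces communication in coded
computation \cite{LMYA18,YA18}. When each edge of a graph is known to both of its
endpoints, cancellation between the two copies allows connectivity to be decided
from one polylogarithmic message per vertex \cite{AGM12}. Moreover, both steps of
the proof in \cite{BGMNW16} fail once $r=2$. The cut-paste property \cite{BJKS04}
requires that one machine's input can be replaced while the others stay fixed.
The direct-sum step requires that machines can generate the remaining coordinates
privately, whereas shared coordinates can serve as secret keys. As a concrete
instance, arrange the samples in a square array, and give each row and each
column to a machine. We know of no earlier lower bound for this instance that
grows with the number of machines, even for one round.

We show that the lower bound survives. Call a placement \emph{balanced} if every
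set of $r$ machines is the set of holders of at most $2N/\binom mr$ samples. By
the Chernoff bound, storing each sample on $r$ uniformly random machines gives a
balanced placement with probability at least $1-m^{-r}$ once
$N\ge 6r\binom mr\ln m$. For a balanced placement, every protocol that
communicates $C$ bits has mean-squared error
\begin{equation}\label{eq:intro}
\Omega\left(\min\left\{\frac{\sigma^2d}{n},\
\max\left\{\frac{\sigma^2d^2}{rnC},\ \frac{\sigma^2d}{N}\right\}\right\}\right)
\end{equation}
(Theorem~\ref{thm:mean}). Apart from the factor $r$, this is attained by a
protocol that ignores the extra copies. For an arbitrary placement we prove the
same bound with the $n$ in the middle term replaced by an explicit \emph{overlap
parameter}. It gives the tight bound for the square array, and it shows that no
placement with constant $r$ and even loads can avoid a polynomial dependence on
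$m$ (Corollary~\ref{cor:minimax}). All our bounds hold for information cost. As a
by-product we extend the gap majority bound of Woodruff and Zhang \cite{WZ12} to
shared inputs (Theorem~\ref{thm:majority}).

Shared inputs have been studied in other parts of communication complexity. Our
model includes the number-on-forehead model \cite{BNS92} and bounded collusion
protocols \cite{KMS19,CGG20}. The lower bounds in those papers are at most the
length of one input, which here corresponds to $d$. Our concern is the further
factor $m$. The case $r=2$ is the edge-sharing model for graph problems, where
round elimination gives bounds that weaken as the number of rounds grows
\cite{AKZ22}. Our bounds do not depend on the number of rounds.

The proof has two parts. A general inequality, described next, shows that it is
expensive to learn a constant fraction of the variance of the sum of all the
samples. An amplification argument then extends this to small fractions, which
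gives the full tradeoff.

\subsection{A Data Processing Inequality for Shared Inputs}

Let $X=(X_1,\dots,X_N)$ have independent components with arbitrary
distributions. Let $H_i\subseteq[m]$ be the set of machines that hold $X_i$, and
let $\Pi$ be the transcript of a protocol.

\medskip\noindent{\bf The Donsker--Varadhan inequality: }
Let $f_\pi(x)$ be a score that measures how well the transcript $\pi$ describes
the data $x$. The standard way to bound the expected score by the information
cost is
\begin{equation}\label{eq:dv}
\E f_\Pi(X)\le \E_\Pi\ln \E_{X'}e^{f_\Pi(X')}+\I(X;\Pi),
\end{equation}
where $X'$ is an independent copy of the data. This holds even when one machine
sees everything, so it cannot produce a factor $m$.

\medskip\noindent{\bf Box norms: }
To use the fact that no machine sees everything, we replace the single copy $X'$
by an array of overlapping copies, with one direction for each machine.

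\begin{definition}[Box norm]\label{def:box}
Fix an integer $t\ge1$. For every $i\in[N]$ and every
$\alpha\in[t]^{[m]\setminus H_i}$, let $X_i^\alpha$ be an independent copy of
$X_i$. For $\tau\in[t]^m$, let $X^\tau$ be the data set whose $i$-th sample is
$X_i^\alpha$, where $\alpha$ is the restriction of $\tau$ to $[m]\setminus H_i$.
The \emph{box norm of side $t$} of a measurable function $F\ge0$ is
\[
\bx{F}=\Big(\E\prod_{\tau\in[t]^m}F(X^\tau)\Big)^{1/t^m}.
\]
\end{definition}

Each $X^\tau$ is distributed as $X$. Changing $\tau_j$ keeps the samples of
machine $j$ and redraws all the others. Thus each view of a machine occurs in $t$
of the data sets, and our main theorem says that its messages need only be paid
for once among these $t$.

\begin{theorem}[Box-norm data processing inequality]\label{thm:main}
For all sets $H_1,\dots,H_N$, every $t\ge1$, every private-coin protocol, and all
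integrable functions $f_\pi$,
\begin{equation}\label{eq:main}
\E f_\Pi(X)\le\E_\Pi\ln\bx{e^{f_\Pi}}+\frac1t\,\I(X;\Pi).
\end{equation}
\end{theorem}

For $t=1$ this is \eqref{eq:dv}. We will take $f_\pi$ to be a negative multiple
of the squared error in estimating $\sum_iX_i$. For a balanced placement and
$t\approx m/r^2$, the $t^m$ sums in the array still have $\Omega(t^md)$ effective
degrees of freedom. It is then exponentially unlikely that all of them are close
to one estimate, so the box norm is small and we gain the factor $t$.

\begin{remark}
The coefficient $1/t$ cannot be lowered. Suppose that a machine is the only
holder of a sample and announces the cell of a finite partition in which it lies.
The indicator of a cell of probability $p$ has box norm $p^{1/t}$, so
\eqref{eq:main} tends to an equality as $e^{f_\pi}$ decreases to that indicator.
\end{remark}

\begin{remark}
Several ideas behind Theorem~\ref{thm:main} come from elsewhere. Box norms of
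side $2$ go back to \cite{BNS92,Gow07}, and grid norms with longer sides are used
for number-on-forehead lower bounds in \cite{KLM24}. Their H\"older inequality
(Lemma~\ref{lem:holder}) is the standard argument for graph norms
\cite{Hat10,CL17} and chessboard estimates \cite{FILS78}. Reusing one message in
many instances is how lower bounds for \emph{simultaneous} protocols are proved
in \cite{PRS97,BGKL03}. Bounding a power of a norm by its sum over the parts of a
protocol appears in \cite{LLS06}, and anti-concentration over many combinations
of inputs appears in Sherstov's proof for gap Hamming distance \cite{She12}. What
we add is Lemma~\ref{lem:step}, which lets messages be reused in an interactive
protocol and charges them by their information.
\end{remark}

\noindent{\bf Organization of the paper: }
Section~\ref{sec:setup} defines the model and records the basic properties of box
norms. Section~\ref{sec:main} proves Theorem~\ref{thm:main}.
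Section~\ref{sec:apps} gives the applications to estimation. They rely on a bound
on Fisher information, which is proved in Section~\ref{sec:amplify} for one
symmetric placement and in Section~\ref{sec:embed} for all placements.
Appendix~\ref{sec:majority} treats gap majority, and Appendix~\ref{sec:toolbox}
collects standard facts.

\section{Setup, Notation and Preliminaries}\label{sec:setup}

\subsection{Placements, Protocols and Estimation}

A \emph{placement} is a list of sets $H_1,\dots,H_N\subseteq[m]$. It is
\emph{$r$-fold} if $|H_i|=r$ for all $i$, and we then write $n=rN/m$. Balanced
placements are $r$-fold by definition.

\begin{definition}[Overlap parameter]
For a placement and an integer $t\ge1$, let
\[
\Lambda_t=\max_{i\in[N]}\sum_{i'\in[N]}t^{|H_i\cap H_{i'}|}
\qquad\text{and}\qquad
\kappa=\inf_{t\ge1}\frac{\Lambda_t}{t}.
\]
\end{definition}

We always have $\Lambda_t\ge\Lambda_1=N$. If the machines hold disjoint sets of
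$n$ samples, then $\Lambda_t=N-n+nt$ and $\kappa=n$. For the rows and columns of
an $n\times n$ array, $\Lambda_t=(n-1+t)^2$, and $t=n$ gives $\kappa\le4n$.

A \emph{private-coin protocol} is a finite binary tree. Each internal node $u$
belongs to a machine, which writes the bit $b$ on a blackboard with probability
$W_u(b\mid x)$. This probability depends only on the samples that the machine
holds. The transcript $\Pi$ is the leaf that is reached. We may assume that every
node is reached with positive probability, since a speaker can be redirected away
from a child of probability zero without changing the law of $(X,\Pi)$. A general
protocol first draws public coins, which select the tree. We regard the coins as
part of $\Pi$ but do not count them as communication. Information is measured in
nats, and $\I(X;\Pi)$ is at most the expected number of bits written.

\medskip\noindent{\bf Gaussian mean estimation: }
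The placement is $r$-fold, the samples are drawn from $\cN(\theta,\sigma^2I_d)$,
and $\theta$ lies in $\Omega=[-\sigma/\sqrt n,\sigma/\sqrt n]^d$. Lower bounds
for this cube hold for every larger parameter set. A protocol with an estimator
$\hat\theta(\Pi)$ has loss $R=\sup_{\theta\in\Omega}\E\|\hat\theta-\theta\|^2$
and information cost $I=\sup_{\theta\in\Omega}\I_\theta(X;\Pi)$.

\medskip\noindent{\bf Estimating the sum: }
The samples are $Z_1,\dots,Z_N\sim\cN(0,I_d)$, and $S=\sum_iZ_i$. We write
\[
\cI=\I(Z;\Pi),\qquad \cJ=\E\big\|\E[S\mid\Pi]\big\|^2 .
\]
The best estimate of $S$ from $\Pi$ has mean-squared error $Nd-\cJ$. For a mean
estimation protocol and a fixed $\theta$, the substitution
$Z_i=(X_i-\theta)/\sigma$ defines quantities $\cI_\theta$ and $\cJ_\theta$. Then
$\cJ_\theta/\sigma^2$ is the trace of the Fisher information of the transcript.

Our bounds on $\cJ$ extend to infinite trees that terminate almost surely.
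Truncation does not increase $\cI$, and the truncated values of $\cJ$ converge by
the martingale convergence theorem.

\subsection{H\"older's inequality for box norms}

\begin{lemma}\label{lem:holder}
For nonnegative functions $(F_\tau)_{\tau\in[t]^m}$,
\begin{equation}\label{eq:holder}
\E\prod_\tau F_\tau(X^\tau)\le\prod_\tau\bx{F_\tau}.
\end{equation}
Consequently $\E F(X)\le\bx F$ and $\bx{F+G}\le\bx F+\bx G$ for all $F,G\ge0$.
\end{lemma}

\begin{proof}
Fix a machine $j$ and condition on all copies of the samples that it holds. Every
remaining copy $X_i^\alpha$ has an index $\alpha_j$, and grouping by this index
gives $t$ independent and identically distributed families. The product
$\prod_{\tau:\tau_j=s}F_\tau(X^\tau)$ involves only the $s$-th family. Let $g_s$
be its conditional expectation. By H\"older's inequality,
\[
\E\prod_\tau F_\tau(X^\tau)=\E\prod_{s=1}^tg_s
\le\prod_{s=1}^t(\E g_s^t)^{1/t}
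=\prod_{s=1}^t\Big(\E\prod_\tau F_{\tau[j\leftarrow s]}(X^\tau)\Big)^{1/t},
\]
where $\tau[j\leftarrow s]$ is $\tau$ with its $j$-th entry replaced by $s$.
Applying this for $j=1,\dots,m$ in turn gives \eqref{eq:holder}.

For the first consequence, let one $F_\tau$ be $F$ and the others be $1$. For the
second, expand $\prod_\tau(F+G)(X^\tau)$ and apply \eqref{eq:holder} to each
term. The bounds sum to $(\bx F+\bx G)^{t^m}$.
\end{proof}

\section{The Box-Norm Data Processing Inequality}\label{sec:main}

We prove Theorem~\ref{thm:main} by working from the leaves of the tree to its
root. At each node we merge the test functions of the children into a single
function. The merge lowers the expected score by $1/t$ times the information in
the message, and the next lemma shows that it keeps the box norm at most $1$.

\begin{lemma}\label{lem:step}
Let $W(\cdot\mid x)$ be a distribution on a finite set of messages that depends
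only on the samples held by machine $j$. For each message $b$, let $p_b>0$ and
let $F_b$ be a positive function. Define
\begin{equation}\label{eq:merge}
F(x)=\prod_{b:\,W(b\mid x)>0}
\left[F_b(x)\Big(\frac{p_b}{W(b\mid x)}\Big)^{1/t}\right]^{W(b\mid x)}.
\end{equation}
Then $\bx F^t\le\sum_bp_b\bx{F_b}^t$.
\end{lemma}

\begin{proof}
We treat a whole line of the array in direction $j$ as one data set. Define new
independent samples by letting $\widetilde X_i$ be one copy of $X_i$ if
$j\in H_i$, and a tuple of $t$ independent copies otherwise. Place
$\widetilde X_i$ on the machines $H_i\setminus\{j\}$, in a system with machine
set $[m]\setminus\{j\}$. Let $\|\cdot\|'$ be the box norm of side $t$ of this
system. (If $m=1$, it is the expectation.)

A value $\tilde x$ of the new data determines $t$ values $x^1,\dots,x^t$ of the
old data, which agree on the samples of machine $j$. For $G\ge0$, put
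$\widetilde G(\tilde x)=\prod_{s=1}^tG(x^s)$. The expectations that define
$\bx G$ and $\|\widetilde G\|'$ are the same, and their exponents are $1/t^m$ and
$1/t^{m-1}$. Hence
\begin{equation}\label{eq:line}
\bx G^t=\|\widetilde G\|'.
\end{equation}

The number $W_b=W(b\mid x^s)$ does not depend on $s$. By the weighted AM--GM
inequality,
\[
\widetilde F=\prod_{b:\,W_b>0}\Big(\frac{p_b\widetilde F_b}{W_b}\Big)^{W_b}
\le\sum_bp_b\widetilde F_b .
\]
The functional $\|\cdot\|'$ is monotone and homogeneous, and it is subadditive by
Lemma~\ref{lem:holder}. So $\|\widetilde F\|'\le\sum_bp_b\|\widetilde F_b\|'$,
and \eqref{eq:line} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume that $\bx{e^{f_\pi}}$ is finite for every leaf $\pi$. Put
$F_\pi=e^{f_\pi}/\bx{e^{f_\pi}}$. For an internal node $u$ with children $ub$,
define $F_u$ by \eqref{eq:merge}, using $W=W_u$, $F_b=F_{ub}$ and
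$p_b=\Pr[\text{reach }ub\mid\text{reach }u]$. Since $\sum_bp_b=1$,
Lemma~\ref{lem:step} and induction give $\bx{F_u}\le1$ at every node.

Along the path to a leaf $\pi$, the product of the $W_u(b\mid x)$ is
$\Pr[\pi\mid x]$ and the product of the $p_b$ is $\Pr[\pi]$. Taking logarithms in
\eqref{eq:merge} and unrolling the recursion, we get
\[
\ln F_{\rm root}(x)=\sum_\pi\Pr[\pi\mid x]
\left(\ln F_\pi(x)-\frac1t\ln\frac{\Pr[\pi\mid x]}{\Pr[\pi]}\right).
\]
Now average over $x$ and use Jensen's inequality and Lemma~\ref{lem:holder}:
\[
\E\ln F_\Pi(X)-\frac1t\I(X;\Pi)=\E\ln F_{\rm root}(X)
\le\ln\E F_{\rm root}(X)\le\ln\bx{F_{\rm root}}\le0 .
\]
This is \eqref{eq:main}.
\end{proof}

\section{Applications to Estimation from Replicated Data}\label{sec:apps}

\subsection{Warm-up: Estimating the sum of the samples}

\begin{theorem}\label{thm:sum}
For every placement and every protocol, $\cJ^2\le4Nd\,\kappa\,\cI$. In
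particular, estimating $S$ with mean-squared error at most $Nd/2$ requires
$\cI\ge Nd/(16\kappa)$.
\end{theorem}

\begin{proof}
Fix $t\ge1$, $\beta\ge0$ and $s\in\R^d$. We first bound the box norm of
$F=\exp(-\frac\beta2\|S-s\|^2)$. Let $S^\tau$ be the sum of the samples in
$Z^\tau$. The $d$ coordinates of the array $(S^\tau)_\tau$ are independent
centered Gaussian vectors in $\R^{t^m}$, with covariance matrix
\[
G_{\tau\tau'}=\#\{i:\ \tau\text{ and }\tau'\text{ agree outside }H_i\}.
\]
Two indices agree outside $H_i$ and outside $H_{i'}$ exactly when they agree
outside $H_i\cap H_{i'}$. Therefore
\[
\tr G=t^mN,\qquad
\tr G^2=t^m\sum_{i,i'}t^{|H_i\cap H_{i'}|}\le t^mN\Lambda_t .
\]
By Lemma~\ref{lem:gauss}(a) and the inequality $\ln(1+x)\ge x-x^2/2$ for $x\ge0$,
\[
\ln\bx F\le-\frac{d}{2t^m}\ln\det(\mathrm{Id}+\beta G)
\le-\frac{\beta Nd}{2}+\frac{\beta^2Nd\Lambda_t}{4}.
\]

Apply Theorem~\ref{thm:main} with
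$f_\pi=-\frac\beta2\|S-\E[S\mid\Pi=\pi]\|^2$ for each value of the public coins,
and average. Since $\E f_\Pi=-\frac\beta2(Nd-\cJ)$, we obtain
\[
\frac{\beta\cJ}{2}-\frac{\beta^2Nd\Lambda_t}{4}\le\frac{\cI}{t}.
\]
The choice $\beta=\cJ/(Nd\Lambda_t)$ gives $\cJ^2\le4Nd\,(\Lambda_t/t)\,\cI$.
Take the infimum over $t$.
\end{proof}

\subsection{Fisher information of a transcript}

Theorem~\ref{thm:sum} loses a square root when $\cJ$ is much smaller than $Nd$.
For disjoint data the bound is linear, $\cJ=O(n\cI)$ \cite{BHO20,BO21}. The next
theorem extends the linear bound to replicated data.

\begin{theorem}\label{thm:fisher}
There is an absolute constant $K$ such that every protocol satisfies
\begin{enumerate}
\item[(a)] $\cJ\le350\,rn\,\cI$ if the placement is balanced, and
\item[(b)] $\cJ\le Kr\kappa\,\cI$ for every $r$-fold placement.
\end{enumerate}
\end{theorem}

The proof occupies Sections~\ref{sec:amplify} and~\ref{sec:embed}.

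\subsection{Gaussian mean estimation}

We pass from Fisher information to estimation error with the van Trees
inequality, as in \cite{BHO20}.

\begin{theorem}\label{thm:mean}
For a balanced placement, every protocol and estimator with information cost $I$
have loss
\[
R\ge\frac{\sigma^2d^2}{\min\{350\,rnI,\ Nd\}+\pi^2nd}.
\]
For an arbitrary $r$-fold placement the same holds with $Kr\kappa I$ in place of
$350\,rnI$.
\end{theorem}

\begin{proof}
For every $\theta\in\Omega$ we have $\cJ_\theta\le Nd$ and $\cI_\theta\le I$.
Combine Theorem~\ref{thm:fisher} with Lemma~\ref{lem:vantrees} for
$B=\sigma/\sqrt n$.
\end{proof}

This proves \eqref{eq:intro}. To see how tight it is, recall the protocol of
\cite[Appendix B]{BGMNW16}. If $m'$ machines hold disjoint sets of $n'$ samples
and $\|\theta\|_\infty\le\sigma/\sqrt{n'}$, it has loss $O(\sigma^2d/(m'n'))$ and
uses $m'd$ bits.

Now take a balanced placement with $n\ge1$. No machine holds more than $2n$
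samples. As long as at least $N/2$ samples are unassigned, some machine holds at
least $n/2$ of them, and we assign to it all the unassigned samples that it
holds. This produces at least $m/(4r)$ machines with disjoint sets of at least
$n/2$ samples. Running the protocol on as many of them as a budget of $C\ge d$
bits allows gives loss $O(\max\{\sigma^2d^2/(nC),\sigma^2d/N\})$. For $C<d$, the
estimate $0$ has loss $\sigma^2d/n$. So \eqref{eq:intro} is tight up to a factor
$O(r)$ for every budget.

\begin{corollary}\label{cor:minimax}
Suppose that a protocol for an $r$-fold placement has loss $R\le A\sigma^2d/N$,
and that $m\ge20Ar$.
\begin{enumerate}
\item[(a)] If the placement is balanced, then $I\ge dm/(700Ar^2)$.
\item[(b)] If no machine holds more than $2n$ samples, then
$I=\Omega(dm^{1/r}/(Ar))$.
\end{enumerate}
\end{corollary}

\begin{proof}
The denominator in Theorem~\ref{thm:mean} must be at least $Nd/A$, and
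$\pi^2nd\le Nd/(2A)$. Hence $350\,rnI\ge Nd/(2A)$ in case (a), which is the
claim, and $Kr\kappa I\ge Nd/(2A)$ in case (b).

In case (b), at most $2rn$ samples have a holder in common with a given sample.
So $\Lambda_t\le N+2rnt^r=N(1+2r^2t^r/m)$. If $m\ge2r^2$, take
$t=\lfloor(m/2r^2)^{1/r}\rfloor$, and otherwise take $t=1$. Since
$(2r^2)^{1/r}\le3$, in both cases $\kappa\le12Nm^{-1/r}$.
\end{proof}

\begin{remark}
Three questions remain open. We do not know whether the factor $r$ between our
upper and lower bounds reflects a real saving. The box norm of side $t$ is useful
only when $N\gtrsim t^r$, so for sparse placements we do not know whether the
exponent $1/r$ in Corollary~\ref{cor:minimax}(b) can be raised to $1$. Finally,
our results concern dense means. We do not extend to replicated data the theorem
of \cite{BGMNW16} that sparse means also cost communication proportional to the
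ambient dimension.
\end{remark}

\section{Amplification for the Complete Placement}\label{sec:amplify}

The \emph{complete placement} on $M\ge r$ machines has one sample $Z_A$ for each
$r$-subset $A$ of $[M]$, held by the machines in $A$. In this section
$N=\binom Mr$.

\begin{proposition}\label{prop:complete}
For the complete placement, every protocol satisfies
$\cJ\le175\,\frac{r^2}{M}\binom Mr\,\cI$.
\end{proposition}

We first compute the overlap parameter.

\begin{lemma}\label{lem:kappa}
The complete placement has $\kappa\le eNr^2/M$.
\end{lemma}

\begin{proof}
Fix $A$ and let $A'$ be a uniformly random $r$-set. A given set $B$ lies in $A'$
with probability at most $(r/M)^{|B|}$. Hence
\[
\frac{\Lambda_t}{N}=\E\,t^{|A\cap A'|}
=\sum_{B\subseteq A}(t-1)^{|B|}\Pr[B\subseteq A']
\le\Big(1+\frac{(t-1)r}{M}\Big)^r .
\]
For $t=\lceil M/r^2\rceil$ the right side is at most $e$.
\end{proof}

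Let $\bar S=S/\sqrt N$ and $\hat S=\E[\bar S\mid\Pi]$. Let $\eta=\cJ/(Nd)$ be the
fraction of the variance that the protocol explains, and assume $\eta>0$. Then
$\E\|\hat S\|^2=\E\inner{\hat S,\bar S}=\eta d$. We will combine $O(1/\eta)$ runs
per instance into a protocol that explains half of the variance.

First we symmetrize. Using public coins, permute the roles of the machines
uniformly at random, and apply one uniformly random orthogonal map of $\R^d$ to
all the samples. This changes neither $\cI$ nor $\cJ$. Afterwards the matrix
$\E[\hat SZ_A^\top]$ is a multiple of the identity and does not depend on $A$, so
it equals $\eta I_d/\sqrt N$. The residual $g=\hat S-\eta\bar S$ therefore
satisfies
\begin{equation}\label{eq:residual}
\E g=0,\qquad \E[gZ_A^\top]=0\ \text{ for all }A,\qquad
\E\|g\|^2=(\eta-\eta^2)d\le\eta d .
\end{equation}

Repeating the protocol on the same data could give the same residual every time.
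Protocol~\ref{pro:amplify} avoids this by mixing many independent instances with
a fresh rotation in each repetition.

\begin{Protocol}
Inputs: each sample lies in $\R^{Ld}$ and is split into $L$ blocks, giving $L$
independent $d$-dimensional data sets $Z^1,\dots,Z^L$.
\begin{enumerate}
\item Publicly draw independent uniformly random orthogonal $L\times L$ matrices
$O_1,\dots,O_k$.
\item For $a\in[k]$ and $b\in[L]$, form the data set
$Z^{a,b}=\sum_cO_a(b,c)Z^c$. Each machine computes its own samples of $Z^{a,b}$
locally.
\item Run the symmetrized protocol on each $Z^{a,b}$ with fresh coins, and let
$\hat S^{a,b}$ be its estimate.
\item For each $c\in[L]$, estimate $\bar S(Z^c)$ by
$\frac1{\eta k}\sum_{a,b}O_a(b,c)\hat S^{a,b}$.
\end{enumerate}
\caption{Amplification by random rotations.}\label{pro:amplify}
\end{Protocol}

\begin{lemma}\label{lem:amplify}
Protocol~\ref{pro:amplify} has information cost at most $kL\cI$ and total
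mean-squared error at most
\[
\frac{Ld}{\eta}\Big(\frac1k+\frac3{\sqrt L}\Big).
\]
\end{lemma}

\begin{proof}
Given the matrices, each $Z^{a,b}$ is a standard Gaussian data set, so each run
reveals $\cI$ nats about the data. The $kL$ runs are independent given the data
and the matrices, so together they reveal at most $kL\cI$.

Let $g^{a,b}$ be the residual of run $(a,b)$. Since
$\sum_bO_a(b,c)\bar S(Z^{a,b})=\bar S(Z^c)$, the error in block $c$ is
$\frac1{\eta k}\sum_{a,b}O_a(b,c)g^{a,b}$. The total squared error is thus
\[
\frac1{\eta^2k^2}\sum_{a,a'}\sum_{b,b'}\rho\,\inner{g^{a,b},g^{a',b'}},
\qquad\text{where }\rho=(O_aO_{a'}^\top)(b,b').
\]
For $a=a'$ only the terms with $b=b'$ survive, and the inner sum has expectation
at most $L\eta d$.

For $a\ne a'$, condition on the matrices. The data sets $Z^{a,b}$ and $Z^{a',b'}$
are $\rho$-correlated, and the two runs use independent coins. By
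\eqref{eq:residual}, Lemma~\ref{lem:gauss}(b) applies to the function
$z\mapsto\E[g\mid Z=z]$, and it gives
$|\E\inner{g^{a,b},g^{a',b'}}|\le\rho^2\eta d$. Over the choice of the matrices,
$\rho$ is distributed as a coordinate of a random unit vector in $\R^L$. So
$\E\rho^4\le3/L^2$ and $\E|\rho|^3\le3L^{-3/2}$. The inner sum therefore has
expectation at most $3\sqrt L\,\eta d$. Summing over $a$ and $a'$ gives the
claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:complete}]
Take $k=\lceil3/\eta\rceil\le4/\eta$ and $L\ge(18/\eta)^2$. By
Lemma~\ref{lem:amplify}, Protocol~\ref{pro:amplify} estimates the normalized sum
in dimension $Ld$ with error at most $Ld/2$. Theorem~\ref{thm:sum} gives
$kL\cI\ge NLd/(16\kappa)$. Hence $\cJ=\eta Nd\le64\kappa\cI$, and
Lemma~\ref{lem:kappa} completes the proof because $64e<175$.
\end{proof}

\section{Reduction to the Complete Placement}\label{sec:embed}

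We now prove Theorem~\ref{thm:fisher}. Fix an $r$-fold placement and a protocol.
For a vector of weights $w\in\R^N$, define
\[
|w|_\Pi=\Big(\E\Big\|\sum_iw_i\,\E[Z_i\mid\Pi]\Big\|^2\Big)^{1/2}.
\]
This is a seminorm, and $\cJ=|\mathbf 1|_\Pi^2$. The next lemma merges the
machines into $M$ groups and pools the samples that are held by the same groups.

\begin{lemma}\label{lem:embed}
Let $M\ge r$, $\phi:[m]\to[M]$ and $Q>0$. Suppose that $\phi$ is injective on
$H_i$ whenever $w_i\ne0$, and that $\sum_{i:\phi(H_i)=A}w_i^2\le Q$ for every
$r$-set $A\subseteq[M]$. Then
\[
|w|_\Pi^2\le175\,\frac{r^2}{M}\binom Mr Q\,\cI .
\]
\end{lemma}

\begin{proof}
For each $r$-set $A$, let
$V_A=Q^{-1/2}\big(\sum_{i:\phi(H_i)=A}w_iZ_i+\xi_A\big)$, where $\xi_A$ is
independent centered Gaussian noise chosen so that $V_A\sim\cN(0,I_d)$. The $V_A$
are independent. Put $Z_i^\perp=Z_i-w_iV_{\phi(H_i)}/\sqrt Q$ if $w_i\neq0$, and
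$Z_i^\perp=Z_i$ otherwise. The vectors $Z^\perp$ and $V$ are jointly Gaussian and
uncorrelated, so they are independent.

Regard $V$ as the data of the complete placement on $M$ machines, and $Z^\perp$
as public coins. Machine $\ell$ can then reconstruct the samples of every
original machine in $\phi^{-1}(\ell)$, so the $M$ machines can run the given
protocol. The information cost is
\[
\I(V;\Pi\mid Z^\perp)\le\I(V,Z^\perp;\Pi)=\I(Z;\Pi)=\cI .
\]
Since the $\xi_A$ are independent of $\Pi$, Jensen's inequality gives
\[
\frac{|w|_\Pi^2}{Q}=\E\Big\|\E\Big[\sum_AV_A\Bigm|\Pi\Big]\Big\|^2
\le\E\Big\|\E\Big[\sum_AV_A\Bigm|\Pi,Z^\perp\Big]\Big\|^2 .
\]
Apply Proposition~\ref{prop:complete} to the right side.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fisher}]
For (a), apply Lemma~\ref{lem:embed} with $M=m$, the identity map,
$w=\mathbf 1$ and $Q=2N/\binom mr$.

For (b), we show that $\cJ\le33600\,r(\Lambda_t/t)\,\cI$ for every $t$.
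Inequality \eqref{eq:dv} with $f_\pi=\inner{\E[S\mid\Pi=\pi],S}/N$ gives
$\cJ\le2N\cI$. Since $\Lambda_t\ge N$, this settles the case $t<3r$.

Suppose that $t\ge3r$, and let $M=\lfloor rt/3\rfloor$. Then $M\ge r^2$ and
$M\ge rt/6$. Choose $\phi:[m]\to[M]$ uniformly at random and put
$Q=2\Lambda_t/\binom Mr$. Call a sample $i$ \emph{good} if $\phi$ is injective on
$H_i$ and at most $Q$ samples $i'$ satisfy $\phi(H_{i'})=\phi(H_i)$.

The map $\phi$ is injective on $H_i$ with probability at least
$1-\binom r2/M\ge1/2$. Condition on any injective choice of its values there. If
$|H_i\cap H_{i'}|=s$, then
\[
\binom Mr\Pr[\phi(H_{i'})=\phi(H_i)]
=\binom Mr\frac{(r-s)!}{M^{r-s}}
\le M^s\,\frac{(r-s)!}{r!}\le\Big(\frac{eM}{r}\Big)^s\le t^s,
\]
where we used $r!/(r-s)!\ge(r!)^{s/r}\ge(r/e)^s$. So the expected number of such
$i'$ is at most $Q/2$. By Markov's inequality, $i$ is good with probability
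$p_i\ge1/4$.

Let $w_i=1/(4p_i)$ if $i$ is good, and $w_i=0$ otherwise. Then $0\le w_i\le1$, so
Lemma~\ref{lem:embed} applies for every $\phi$. Also $\E_\phi w=\mathbf 1/4$. By
convexity of the squared seminorm,
\[
\cJ=16\,|\E_\phi w|_\Pi^2\le16\,\E_\phi|w|_\Pi^2
\le16\cdot350\,\frac{r^2}{M}\Lambda_t\,\cI
\le33600\,r\,\frac{\Lambda_t}{t}\,\cI .\qedhere
\]
\end{proof}

\appendix

\section{Gap Majority with Shared Inputs}\label{sec:majority}

Let $B_1,\dots,B_N$ be independent uniform signs and let $T=\sum_iB_i$. We say
that a protocol solves \emph{gap majority} if its transcript determines a sign
$o$ such that
\[
\Pr\big[\,|T|\ge\sqrt N/10\ \text{ and }\ o\ne\operatorname{sign}T\,\big]
\le1/100 .
\]
When each machine holds one bit of its own, an $\Omega(m)$ information bound for
gap majority is due to \cite{WZ12}, and a second proof is given in
\cite{BGMNW16}.

\begin{theorem}\label{thm:majority}
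If the bits are stored according to a balanced placement, every protocol for gap
majority has $\I(B;\Pi)=\Omega(m/r^2)$.
\end{theorem}

For example, let the $m$ machines be the vertices of a uniformly random graph,
each seeing its own edges. To decide whether the graph has more edges than
non-edges, they must reveal $\Omega(m)$ bits about it.

\begin{proof}
Since $\E T^2=N$ and $\E T^4\le3N^2$, H\"older's inequality gives
$\E|T|\ge\sqrt{N/3}$. Wrong answers with $|T|<\sqrt N/10$ lower $\E[oT]$ from
$\E|T|$ by at most $\sqrt N/5$. By Cauchy--Schwarz, the other wrong answers lower
it by at most $\sqrt N/5$ as well. So $\E[oT]\ge\sqrt N/6$, and hence
$\E\big(\E[T\mid\Pi]\big)^2\ge N/36$.

Now generate the bits as $B_i=\operatorname{sign}Z_i$ with $Z_i\sim\cN(0,1)$.
Then $\I(Z;\Pi)=\I(B;\Pi)$ and $\E[Z_i\mid\Pi]=\sqrt{2/\pi}\,\E[B_i\mid\Pi]$.
Therefore $\cJ=\Omega(N)$, and Theorem~\ref{thm:fisher}(a) gives the claim.
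\end{proof}

\section{Toolbox}\label{sec:toolbox}

\begin{lemma}[Standard Gaussian facts]\label{lem:gauss}\leavevmode
\begin{enumerate}
\item[(a)] If $Y\sim\cN(0,G)$ and $\beta\ge0$, then
$\E\exp(-\frac\beta2\|Y-y\|^2)\le\det(\mathrm{Id}+\beta G)^{-1/2}$ for every
vector $y$.
\item[(b)] Let $Z,Z'$ be jointly Gaussian standard vectors with
$\E[Z'Z^\top]=\rho\,\mathrm{Id}$. If a vector-valued $h\in L^2$ satisfies
$\E h(Z)=0$ and $\E[h(Z)Z^\top]=0$, then
$|\E\inner{h(Z),h(Z')}|\le\rho^2\,\E\|h(Z)\|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), diagonalize $G$. A coordinate of variance $\lambda$ contributes the
factor
\[
(1+\beta\lambda)^{-1/2}\exp\Big(-\frac{\beta y_l^2}{2(1+\beta\lambda)}\Big)
\le(1+\beta\lambda)^{-1/2}.
\]
For (b), let $h_p$ be the part of $h$ of Hermite degree $p$. Then
$\E\inner{h(Z),h(Z')}=\sum_p\rho^p\,\E\|h_p(Z)\|^2$ (see
\cite[Chapter 11]{OD14}), and $h_0=h_1=0$.
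\end{proof}

\begin{lemma}[van Trees inequality, see \cite{GL95}]\label{lem:vantrees}
For every protocol, every estimator and every $B>0$,
\[
\sup_{\theta\in[-B,B]^d}\E\|\hat\theta-\theta\|^2\ge
\frac{d^2}{\sigma^{-2}\sup_{\theta\in[-B,B]^d}\cJ_\theta+\pi^2d/B^2}.
\]
\end{lemma}

\begin{proof}
We may assume that $\hat\theta$ lies in the cube. Draw $\theta$ from the density
$q(\theta)=\prod_lB^{-1}\cos^2(\pi\theta_l/2B)$, which vanishes on the boundary
and satisfies $\E\|\nabla\ln q\|^2=\pi^2d/B^2$. The gradient in $\theta$ of the
joint log-density of $(\theta,X)$ is $\psi=\nabla\ln q(\theta)+S/\sigma$, where
$S=\sum_i(X_i-\theta)/\sigma$. Integration by parts in $\theta$ gives
$\E\inner{\hat\theta-\theta,\psi}=d$. This identity is unchanged if $\psi$ is
replaced by $\E[\psi\mid\theta,\Pi]$. Since $\E[S\mid\theta]=0$, the latter has
second moment $\pi^2d/B^2+\E\cJ_\theta/\sigma^2$. Cauchy--Schwarz completes the
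proof.
\end{proof}

\end{document}
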